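\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\Veff}{V_{\rm eff}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\la}{\lambda}

\begin{document}

\begin{center}
{\large\bf Short range universality at the merging of cuts, for every $\beta$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study one-matrix models with an arbitrary Dyson index $\beta>0$ at a
point where two cuts merge. For a real analytic confining potential, with
any number of cuts, we prove that the rescaled eigenvalues converge to a
point process which depends only on $\beta$ and on the order to which the
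density vanishes. The same holds at every other point of the support,
critical edges included. At an interior point it is enough that the
potential be H\"older continuous and that the density behave like an even
power, with a power-law relative error. We also obtain the double scaling
limit at a generic merging point. The fractional parts of the occupation
numbers, which make the long range correlations quasiperiodic in $N$, leave
no trace in these limits. The limit processes are constructed as
thermodynamic limits of explicit log-gases. We do not compute their
correlation functions.
\end{abstract}

\section{Introduction}

The eigenvalues of a one-matrix model with Dyson index $\beta>0$ have a
joint density proportional to
\begin{equation}\label{model}
 \prod_{i<j}|\la_i-\la_j|^\beta\ \prod_{i=1}^N e^{-\frac{\beta N}{2}V(\la_i)} .
\end{equation}
The values $\beta=1,2,4$ correspond to real symmetric, hermitian and
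quaternionic matrices. At large $N$ the eigenvalues follow the equilibrium
density $\rho$, which depends on the whole potential. Short range
universality is the statement that, on the scale of the level spacing near
a point $\la^*$, only $\beta$ and the behavior of $\rho$ near $\la^*$ matter.

For a disconnected support the corresponding long range statement is false.
Bonnet, David and Eynard \cite{BDE} traced this to the fact that each cut
holds a whole number of eigenvalues. If mean field theory assigns a fraction
$x_c$ of them to a cut, the correlators contain a theta function of $Nx_c$,
and in general they have no large $N$ limit. This is now a theorem for all
$\beta$ \cite{Sh13,BG}. The same paper left open under what hypotheses short
range universality holds, and how to prove it in general.

\bigskip

Much is known at regular points, where $\rho$ is positive or vanishes like a
square root. The limits there are the ${\rm Sine}_\beta$ and
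${\rm Airy}_\beta$ processes \cite{VV,RRV}. Their universality was proved
for general $\beta$ in \cite{BEY1,BEY2,Sh14,BFG,KRV,Bek}, for sufficiently
smooth potentials with no critical point in the spectrum.

The points where the number of cuts changes are harder. When two cuts merge,
$\rho$ vanishes like $(\la-\la^*)^{2k}$, generically with $k=1$. For
$\beta=2$ and $k=1$, Bleher and Its \cite{BI} found a limiting kernel built
on the Painlev\'e II equation, whose universality was proved in
\cite{CK,CKV,Sh08}. Critical edges were treated in \cite{CV,CIK}, also for
$\beta=2$. All these proofs use orthogonal polynomials. For general $\beta$,
a central limit theorem for a restricted class of linear statistics is known
at critical potentials \cite{BLS}, and a limit at critical edges is
conjectured in \cite{KRV}. To our knowledge, even the existence of a local
limit at a merging point has not been proved for $\beta\ne2$.

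\bigskip

We prove existence and universality for every $\beta$. Recall that for a
real analytic confining potential the support is a finite union of
intervals. Near any point $\la^*$ of the support one has, on the support,
\begin{equation}\label{exponent}
 \rho(\la)\sim c\,|\la-\la^*|^{\alpha},\qquad c>0,
\end{equation}
where $\alpha=2k$ at an interior point and $\alpha=2k+\frac12$ at an
endpoint, for some integer $k\ge0$ \cite{DKM,KM}.

\begin{theorem}\label{th1}
Let $\beta>0$, and let $V$ be real analytic on $\R$ with
$V(\la)/\ln|\la|\to\infty$. Let $\la^*$ be any point of the support. Then
the points
\[
 (cN)^{1/(\alpha+1)}(\la_i-\la^*),\qquad i=1,\dots,N,
\]
reflected if $\la^*$ is a right endpoint, converge in law as $N\to\infty$
to a point process which depends only on $\beta$ and $\alpha$.
\end{theorem}

Convergence of point processes always refers to the vague topology. No
subsequence of $N$ is needed, and the spectrum may contain other critical
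points. Theorem \ref{th1} is a special case of Theorem \ref{th3}, which
allows potentials that depend on $N$ and are only H\"older continuous. That
theorem also gives the double scaling limit at a generic merging point, a
one-parameter family of processes which extends the Painlev\'e II process to
all $\beta$.

\medskip

The mechanism can be described heuristically in a few lines. Let $H(\eta)$
be the number of eigenvalues to the left of $\eta$, minus its mean field
value. Freeze the eigenvalues outside a window around $\la^*$. Near the
center of the window, their effect is to shift $H$ by an almost constant
amount $\Theta$. The integer part of $\Theta$ only relabels the eigenvalues.
Thus everything that the center knows about the rest of the model is one
phase,
\begin{equation}
 \Theta \pmod 1 ,
\end{equation}
which is the local form of the phase $Nx_c$ of \cite{BDE}. When a gap
closes, the modular parameter in \cite{BDE} tends to $i\infty$ and the theta
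function becomes constant. This suggests that the phase is uniformly
distributed at a merging point.

Both statements can be proved without any analysis of the critical region
itself. We move eigenvalues only where the density is large, and a
correlation inequality carries the comparison to the center. This inequality
requires no convexity of the potential and holds for all $\beta>0$.

\medskip

Several ingredients come from earlier work. The identity for Lagrange
polynomials in section \ref{sec:rig} is taken from Ameur \cite{Am}, and the
passage from potentials to counting functions follows \cite{Bl,To}. Changes
of variables in \eqref{model} were used in \cite{Jo,Sh14,BFG}, and
conditioning on the exterior of a window in \cite{BEY1}. Section
\ref{sec:phase} is a Mermin--Wagner argument in the form given by Pfister
\cite{Pf}. That a single mesoscopic linear statistic is the obstacle to
universality at a fixed energy was observed for Dyson Brownian motion in
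\cite{BEYY}. Monotone couplings were used to prove local universality of
lozenge tilings in \cite{Agg}.

\bigskip

\noindent Section 2 states the hypotheses and bounds $H$. Section 3 shows
that the phase is uniform, and section 4 that the local statistics depend
only on the phase. Section 5 constructs the limit processes and proves their
universality. Appendix A lists the properties of the half-Laplacian that we
need, and Appendix B treats the endpoints of the support.

\section{The counting function}

\subsection{Basics}\label{sec:basics}

We confine the eigenvalues in \eqref{model} to a fixed compact interval
$\Lambda$, and we let the potential $V_N$ depend on $N$. The mean field
solution is described by a measure $\nu_N$. As in \cite{CK}, it is
convenient to let it be slightly negative. We assume that the following
holds for some constants $C$ and $0<\delta<1$.

\medskip\noindent
{\bf (A)} One has $|V_N(\la)-V_N(\mu)|\le C|\la-\mu|^\delta$ on $\Lambda$.
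The signed measure $\nu_N$ on $\Lambda$ has total mass $1$, its negative
part has mass at most $C/N$, and $|\nu_N|(J)\le C|J|^\delta$ for every
interval $J$. For some constant $\Gamma_N$, the effective potential
\begin{equation}
 \Veff(\la)=V_N(\la)-2\int\ln|\la-\mu|\dd\nu_N(\mu)-\Gamma_N
\end{equation}
is at least $-C/N$ on $\Lambda$, and at most $C/N$ on the support of $\nu_N$.

\medskip

The local shape of the solution is described by a \emph{profile}. This is a
pair of functions $(p,W)$, built from a monic real polynomial $q$ of degree
$2k\ge0$ in one of two ways:
\begin{equation}\label{profiles}
\begin{array}{lll}
 \hbox{interior profile:}& p(\xi)=q(\xi),& W(\xi)=0;\\[4pt]
 \hbox{edge profile:}& p(\xi)={\bf 1}_{\xi>0}\,\sqrt{\xi}\,q(\xi),\quad&
 W(\xi)={\bf 1}_{\xi<0}\,\pi\int_\xi^0\sqrt{|\eta|}\,q(\eta)\dd\eta .
\end{array}
\end{equation}
We write $n(\xi)=\int_0^\xi p$. The generic merging of two cuts is the
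interior profile $p=\xi^2+t$.

\medskip\noindent
{\bf (B)} There are a center $\la_N^*$, a scale $s_N>0$ and a profile
$(p_N,W_N)$ such that, in the variable $\xi=(\la-\la_N^*)/s_N$, the window
$|\xi|\le N^\delta$ lies in $\Lambda$, and on this window
\begin{equation}
 N\dd\nu_N=\big(p_N(\xi)+O(N^{-\delta})\big)\dd\xi,\qquad
 \tfrac N2\,\Veff=W_N(\xi)+O(N^{-\delta}).
\end{equation}
The type of the profile and the integer $k$ do not depend on $N$, and the
coefficients of $q_N$ are bounded.

\medskip

From now on, constants $C$ and $O(\cdot)$ may depend on $\beta$, on $k$, on
the constants in (A) and (B), and on a bound for the coefficients of $q$.
The parameter $N$, and later $R$, is large.

\subsection{Rigidity}\label{sec:rig}

\begin{lemma}\label{lem:rig}
Assume {\rm (A)}. With probability at least $1-1/N$,
\begin{equation}\label{rig}
 \sup_{\la}\Big|\#\{i:\la_i\le\la\}-N\nu_N\big((-\infty,\la]\big)\Big|\le C\ln^2N,
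 \qquad \max_j N\Veff(\la_j)\le C\ln N .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Lagrange polynomials.} Let
\[
 l_j(\la)=e^{-\frac N2(V_N(\la)-V_N(\la_j))}\prod_{i\ne j}\frac{\la-\la_i}{\la_j-\la_i}.
\]
Moving $\la_j$ to $\la$ multiplies the density \eqref{model} by
$|l_j(\la)|^\beta$. Hence $\int_\Lambda|l_j|^\beta$ has expectation
$|\Lambda|$. With probability at least $1-1/N$, all these integrals are at
most $|\Lambda|N^2$. The rest of the proof is deterministic.

On an interval $J\subset\Lambda$ of length $N^{-1/\delta}$, the weight
$e^{-NV_N/2}$ is constant up to a bounded factor. A polynomial $Q$ of degree
less than $N$ obeys Markov's inequality
$\max_J|Q'|\le2N^2|J|^{-1}\max_J|Q|$. So $|Q|$ exceeds half of its maximum
on a subinterval of length $|J|/4N^2$, and we get
\begin{equation}\label{lag}
 \max_\Lambda|l_j|\le N^C .
\end{equation}
Since $l_j(\la_j)=1$ and $l_j(\la_i)=0$, Markov's inequality also gives
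$|\la_i-\la_j|\ge N^{-C}$ for $i\ne j$.

\emph{The potential.} Let $\epsilon$ be a sufficiently large negative power
of $N$, and put
\[
 \phi(z)=\sum_i\ln\max(|z-\la_i|,\epsilon)-N\int\ln|z-\mu|\dd\nu_N(\mu).
\]
This function is continuous on the Riemann sphere and vanishes at infinity.
The logarithmic potential of $\nu_N$ is uniformly H\"older continuous by
(A). Therefore $\phi$ varies by $O(1)$ on each disc $|z-\la_i|\le\epsilon$,
and so does $N\Veff$ on the part of $\Lambda$ inside the disc. Taking
logarithms in \eqref{lag} we obtain, for all $\la\in\Lambda$ and all $j$,
\begin{equation}\label{lag2}
 \phi(\la)-\tfrac N2\Veff(\la)\le\phi(\la_j)-\tfrac N2\Veff(\la_j)+C\ln N .
\end{equation}
(If $\la$ lies in one of the discs, first move it to the boundary of that
disc.) By (A), the maximum of $\phi$ on the support of $\nu_N$ exceeds its
minimum on the discs by at most $C\ln N$.

Let $\nu_N^-$ be the negative part of $\nu_N$, and let $m\le C$ be the mass
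of $N\nu_N^-$. The function
\[
 \hat\phi(z)=\phi(z)-N\int\ln|z-\mu|\dd\nu_N^-(\mu)+m\ln\max(|z-\la_1|,\epsilon)
\]
differs from $\phi$ by $O(\ln N)$. On the sphere, it is subharmonic off the
support of $\nu_N$ and superharmonic off the discs. Its maximum is thus
reached on the former and its minimum on the latter. Since $\phi(\infty)=0$,
we conclude that $|\phi|\le C\ln N$ everywhere. With \eqref{lag2} this gives
the second bound in \eqref{rig}.

\emph{The counting function.} Fix a smooth function $F_0$ on $\mathbb C$
which, for $|z|\ge1$, is homogeneous of degree $0$, equals $1$ for
$|\arg(-z)|<\pi/4$, and equals $0$ for $|\arg z|<\pi/4$. For
$\la\in\Lambda$, let $F$ be $F_0((z-\la)/\epsilon)$ times a fixed cutoff
equal to $1$ near $\Lambda$. Then $\int|\Delta F|\le C\ln N$. The difference
in the first part of \eqref{rig} equals $\frac1{2\pi}\int F\Delta\phi+O(1)$,
and $\int F\Delta\phi=\int\phi\,\Delta F=O(\ln^2N)$.
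\end{proof}

\subsection{Local gases}

We now keep only the information that will be used. Given a large number
$R$, set
\begin{equation}\label{scales}
 L=\ln^3R,\qquad M=L^2,\qquad \kappa=R^{1/20},\qquad r=R/\kappa^2,\qquad w=R/\kappa^3 .
\end{equation}
A configuration is a finite increasing sequence $x=(x_j)$ labelled by
consecutive integers. Its counting function $\cN_x$ jumps by $1$ at each
$x_j$ and satisfies $\cN_x(x_j)=j$. Given a compactly supported signed
measure $\nu$, we put
\begin{equation}
 H_x(\eta)=\cN_x(\eta)-\int_0^\eta\dd\nu,\qquad G_L=\{x:\ \sup|H_x|\le L\},
\end{equation}
and we define $G_M$ in the same way.

A \emph{local gas of size $R$ with profile $(p,W)$} is a law $\PP$ on
configurations with a fixed set of labels, whose density is proportional to
${\bf 1}_{G_M}e^{\cE}$, where
\begin{equation}
 \cE(x)=\beta\sum_{i<j}\ln(x_j-x_i)-\beta\sum_jU(x_j),
\end{equation}
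and which has the following two properties.
\begin{enumerate}
\item On $(-R,R)$ the measure $\nu$ has density $p$, and
 $U(\xi)=\int\ln|\xi-\eta|\dd\nu(\eta)+W(\xi)$.
\item $\PP(G_L)\ge1-1/R$.
\end{enumerate}
Outside $(-R,R)$ the potential $U$ is arbitrary and may be $+\infty$. For an
edge profile, we add to the definitions of $G_L$ and $G_M$ that $[-R,-w]$
contains no particle.

\begin{lemma}\label{lem:loc}
Assume {\rm (A)} and {\rm (B)}. Let $\gamma=\delta/(2k+4)$ and
$N^{\gamma/2}\le R\le N^\gamma$. Then the law of the rescaled eigenvalues,
suitably labelled, is within $C/R$ in total variation of a local gas of size
$R$ with profile $(p_N,W_N)$.
\end{lemma}

\begin{proof}
Let $\nu$ be $N\nu_N$ written in the variable $\xi$, with its density
replaced by $p_N$ on $(-R,R)$. Shift the labels by an integer nearest to
$N\nu_N((-\infty,\la_N^*])$. By Lemma \ref{lem:rig}, $G_L$ has probability at
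least $1-1/N$. For an edge profile we use here that $W_N\gg\ln N$ on
$[-R,-w]$.

On $(-R,R)$, the function $NV_N/2$ differs from the required $U$ by a
constant, which we subtract everywhere, plus $O(N^{-\delta}R\ln R)$. On
$G_M$ this interval contains $O(R^{2k+3/2})$ particles. So conditioning on
$G_M$ and correcting the potential multiplies the density on $G_M$ by
$1+O(1/R)$.
\end{proof}

In sections 3 and 4 the profile is an interior one, unless stated otherwise.

\section{The phase}

\subsection{The basic formula}

We use the notations
\begin{equation}
 \cD u(\xi)={\rm p.v.}\!\int\frac{u(\xi)-u(\eta)}{(\xi-\eta)^2}\dd\eta,\qquad
 \Phi_u(\xi)=\int\ln|\xi-\eta|\,u'(\eta)\dd\eta ,
\end{equation}
so that $\Phi_u'=\cD u$ for smooth compactly supported $u$. We call a smooth
function $u$ \emph{admissible} if it is supported in $w\le|\xi|\le R/2$ and
$|u^{(m)}|\le CLw^{-m}$ for $0\le m\le3$. It defines a diffeomorphism
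$T=T_u$ of $\R$, equal to the identity off the support of $u$, by
\begin{equation}\label{defT}
 n(T^{-1}\eta)=n(\eta)-u(\eta).
\end{equation}
In other words, $T^{-1}\eta$ is reached from $\eta$ by following the vector
field $-1/p$ for a time $u(\eta)$. For $|\xi|\ge w/2$ we have $p\ge1$, and
the $m$-th derivative of $1/p$ is $O(w^{-m})$. Hence $\psi(\xi)=T\xi-\xi$
satisfies
\begin{equation}\label{psi}
 |\psi^{(m)}|\le CLw^{-m},\qquad 0\le m\le3 .
\end{equation}
The image of $\nu$ under $T$ is $\nu-u'(\eta)\dd\eta$. If $x_j=Tz_j$ for all
$j$, then
\begin{equation}\label{Hz}
 H_z=(H_x+u)\circ T .
\end{equation}

\begin{lemma}\label{lem:tr}
Let $S_u(z)=\cE(Tz)+\sum_j\ln T'(z_j)-\cE(z)$. For admissible $u$ and
$z\in G_M$,
\begin{equation}\label{S}
 S_u(z)=\beta\int H_z\,\cD u-\frac\beta2\int u\,\cD u
 +\Big(1-\frac\beta2\Big)h(u)+O(R^{-1/2}),
\end{equation}
where $h(u)$ does not depend on $z$ and $h(u)+h(-u)=O(R^{-1/2})$.
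\end{lemma}

\begin{proof}
Let $K(\xi,\eta)=\ln\frac{T\xi-T\eta}{\xi-\eta}$, so that
$K(\xi,\xi)=\ln T'(\xi)$. Then
\[
 S_u=\frac\beta2\sum_{i,j}K(z_i,z_j)-\beta\sum_j\big(U(Tz_j)-U(z_j)\big)
 +\Big(1-\frac\beta2\Big)\sum_j\ln T'(z_j).
\]
We insert $\sum_j\delta_{z_j}=\nu+\mathrm dH_z$, and use that $U$ is the
logarithmic potential of $\nu$ wherever $T$ moves points. The first two sums
give three kinds of terms.

The terms without $H_z$ add up exactly to
$\frac\beta2\iint\ln|\xi-\eta|\,u'(\xi)u'(\eta)=-\frac\beta2\int u\cD u$.

The terms linear in $H_z$ add up exactly to
$-\beta\int\Phi_u\circ T\dd H_z=\beta\int H_z\,(\Phi_u\circ T)'$. By
\eqref{psi} and \eqref{A2}, replacing $(\Phi_u\circ T)'$ by $\cD u$ costs
$O(ML^2R/w^2)$.

The quadratic term is
$\frac\beta2\iint H_z(\xi)H_z(\eta)\,\partial_\xi\partial_\eta K$. By
\eqref{psi}, $|\partial_\xi\partial_\eta K|\le CL/w^3$ everywhere. This
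derivative is $O(L/(w\eta^2))$ if $|\xi|\le R/2$ and $|\eta|\ge R$, and it
vanishes if both variables exceed $R/2$ in modulus. So the term is
$O(M^2LR^2/w^3)$.

Finally $\sum_j\ln T'(z_j)=h(u)+O(MLR/w^2)$, where
\[
 h(u)=\int\ln T'\dd\nu=\int_{{\rm supp}\,u}\big[p\ln p-(p-u')\ln(p-u')\big].
\]
Thus $h(u)+h(-u)=O(\int u'^2/p)=O(L^2R/w^2)$. Since
$R/w^2\le R^2/w^3=R^{-11/20}$, all the errors are $O(R^{-1/2})$.
\end{proof}

\subsection{The fractional part is uniform}\label{sec:phase}

The Poisson kernel of $\cD$ for the interval $(-r,r)$ is
\begin{equation}\label{poisson}
 P(\xi,\eta)=\frac1\pi\sqrt{\frac{r^2-\xi^2}{\eta^2-r^2}}\ \frac1{|\xi-\eta|},
 \qquad|\xi|<r<|\eta| .
\end{equation}
It is a probability density in $\eta$. We define
\begin{equation}
 \Theta(x)=\int_{|\eta|>r}P(0,\eta)\,H_x(\eta)\dd\eta .
\end{equation}
Adding an integer to all the labels adds the same integer to $\Theta$.

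\begin{lemma}\label{lem:phase}
A local gas $x$ can be coupled with a uniform variable $\vartheta\in\R/\Z$
so that ${\rm dist}(\Theta(x)-\vartheta,\Z)\le C/\kappa$, with probability at
least $1-C(\ln R)^{-1/2}$.
\end{lemma}

\begin{proof}
Choose an even admissible function $g$, with values in $[0,1]$, which equals
$1$ for $r\le|\xi|\le\kappa r$ and satisfies $|g'(\xi)|\le C/(|\xi|\ln R)$.
This is possible because $r/w=R/(\kappa r)=\kappa$. By \eqref{A3},
$\int g\cD g\le C/\ln R$.

For $0\le\tau\le1$, let $\PP_\pm$ be the law of $T_{\pm\tau g}^{-1}x$. On
$G_L$ its density with respect to $\PP$ is $e^{S_{\pm\tau g}}$. The terms
linear in $H_z$ cancel in the sum of the two exponents, so Lemma
\ref{lem:tr} gives $S_{\tau g}+S_{-\tau g}\ge-C/\ln R$. The affinities
$A_\pm=\int\sqrt{\mathrm d\PP_\pm\,\mathrm d\PP}$ therefore satisfy
\[
 A_++A_-\ \ge\ 2\int_{G_L}e^{(S_{\tau g}+S_{-\tau g})/4}\dd\PP\ \ge\ 2-\frac C{\ln R}.
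\]
Each is at most $1$. Hence the total variation distance between $\PP_+$ and
$\PP$ is at most $(1-A_+^2)^{1/2}\le C(\ln R)^{-1/2}$.

Now take $\tau$ uniform and independent of $x$, and let
$z=T_{\tau g}^{-1}x$. By \eqref{psi}, $T_{\tau g}$ changes the measure
$P(0,\eta)\dd\eta$ by $O((L/r)^{1/2})$ in total variation, the main
contribution coming from $|\eta|-r=O(L)$. This measure gives mass
$O(1/\kappa)$ to the set where $g\ne1$. So \eqref{Hz} yields
\[
 \Theta(z)=\Theta(x)+\tau+O(1/\kappa).
\]
The variable $\vartheta=\Theta(x)+\tau$ is uniform modulo $1$. The law of
$z$ is within $C(\ln R)^{-1/2}$ of $\PP$, so $z$ can be replaced by an exact
sample of $\PP$ outside an event of that probability.
\end{proof}

\section{Comparison of two gases}

\subsection{Monotonicity}

We use the continuous form of Holley's inequality \cite{Pr,KR}. If two
probability densities on $\R^d$ satisfy
\begin{equation}\label{holley}
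 f_1(z\wedge y)\,f_2(z\vee y)\ge f_1(z)\,f_2(y)\qquad\hbox{for all }z,y,
\end{equation}
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum, then
$f_1$ is stochastically smaller than $f_2$.

\begin{lemma}\label{lem:mon}
Let $a_1,a_2$ be positive on open intervals $J_1,J_2$ and zero elsewhere.
Suppose that neither endpoint of $J_1$ exceeds the corresponding endpoint of
$J_2$, and that $a_1/a_2$ is nonincreasing on $J_1\cap J_2$. Let $B$ be a
product of subsets of $\R$, and let $f_1,f_2$ be probability densities with
\[
 f_l(z)\ \propto\ {\bf 1}_B(z)\prod_{i<j}(z_j-z_i)_+^\beta\prod_ja_l(z_j).
\]
Then $f_1$ is stochastically smaller than $f_2$.
\end{lemma}

\begin{proof}
We check \eqref{holley} factor by factor. It is an equality for
${\bf 1}_B$. It holds for $(z_j-z_i)_+^\beta$ because $t\mapsto t_+^\beta$ is
log-concave. For the weights there is something to prove only if $z_j\in J_1$,
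$y_j\in J_2$ and $y_j<z_j$. Then both points lie in $J_1\cap J_2$, and
$a_1(y_j)a_2(z_j)\ge a_1(z_j)a_2(y_j)$.
\end{proof}

\subsection{Two gases with the same phase}\label{sec:comp}

Fix $m$ and points $\eta_0<\dots<\eta_m$ in $[-w,w]$. Constants may now
depend on $m$, but not on the points. The \emph{counts} of a configuration
are the numbers $\cN(\eta_a)-\cN(\eta_{a-1})$ for $1\le a\le m$. They do not
depend on the labelling.

The \emph{exterior} of $x$ is the collection of its particles outside
$(-r,r)$, with their labels. It determines $H_x$ outside $(-r,r)$, and hence
$\Theta(x)$. We call an exterior \emph{good} if the conditional probability
of $G_L$ is at least $1-R^{-1/2}$. The exterior is good with probability at
least $1-R^{-1/2}$.

\begin{lemma}\label{lem:comp}
Let $x$ and $y$ be local gases with the same $\beta$, size and profile.
Condition them on good exteriors such that
${\rm dist}(\Theta(x)-\Theta(y),\Z)\le C/\kappa$. Then the conditional laws
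of their counts are within $R^{-1/60}$ in total variation.
\end{lemma}

\begin{proof}
Relabel $y$ so that $|\Theta(x)-\Theta(y)|\le C/\kappa$. The shift is at
most $2L+1$. On the original events $G_L$ we now have $|H_x|\le L$ and
$|H_y|\le4L$.

\medskip\noindent\emph{Step 1: two changes of variables.}
Let $v=H_y-H_x$ outside $(-r,r)$, and extend it inside by the Poisson kernel
\eqref{poisson}. Then $|v|\le5L$ and $v(0)=\Theta(y)-\Theta(x)$. Put
\begin{equation}\label{vpm}
 v^\pm=v\pm100\,L\,b,\qquad b(\xi)={\bf 1}_{|\xi|<r}\sqrt{\frac{rw}{r^2-\xi^2}} .
\end{equation}
We have $b\ge1/4$ for $r-6w\le|\xi|<r$. With Appendix A this gives
\begin{equation}\label{vprop}
 \cD v^\pm=0\ \hbox{ on }(-r,r),\qquad
 \pm v^\pm\ge20L\ \hbox{ for }r-6w\le|\xi|<r .
\end{equation}
Let $\chi$ be a cutoff with values in $[0,1]$, smooth on the scale $w$,
supported in $w\le|\xi|\le r-w$, and equal to $1$ for $2w\le|\xi|\le r-2w$.
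We decompose
\begin{equation}\label{dec}
 v^\pm=u^\pm+c^\pm+e^\pm+(H_y-H_x){\bf 1}_{|\xi|\ge r},
\end{equation}
where $u^\pm=\chi v^\pm$, and $c^\pm$ and $e^\pm$ are the parts of
$(1-\chi)v^\pm$ supported in $|\xi|\le2w$ and in $r-2w\le|\xi|<r$.

The functions $u^\pm$ are admissible. On $|\xi|\le2w$ we have
$|v^\pm|\le CL\kappa^{-1/2}$, and the derivative of $v^\pm$ of order
$l=1,2,3$ is $O(Lr^{-l})$. This is the only place where the assumption on
the phases is used. By \eqref{A2},
\begin{equation}\label{small}
 \int|\cD c^\pm|\le CL\kappa^{-1/2}.
\end{equation}
Let $z^\pm=T_{u^\pm}^{-1}x$. Both maps are the identity on $[-w,w]$, so
\begin{equation}\label{same}
 \cN_{z^+}=\cN_x=\cN_{z^-}\quad\hbox{on }[-w,w].
\end{equation}
We will show that, up to small errors, $z^+$ lies stochastically to the left
of $y$ and $z^-$ to the right. We treat $z^+$ and drop the superscript. The
other case follows by reversing the inequalities.

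\medskip\noindent\emph{Step 2: freezing a boundary layer.}
Let $j_\pm$ be integers nearest to $n(\pm(r-4w))$, and let
$I=\{j:j_-<j<j_+\}$. We condition further on all the particles of $x$ and
$y$ with labels outside $I$. Except with probability $2R^{-1/4}$, both events
$G_L$ still have conditional probability at least $1-R^{-1/4}$. We fix such
frozen particles, and call those with labels $j_\pm$ the walls. The walls of
$z$ and of $y$ are within $O(L)$ of $\pm(r-4w)$.

Let $B$ be the product set defined by $|j-n(z_j)|\le M/2$ for $j\in I$. The
inner particles of $z$, and those of $y$, belong to $B$ with probability at
least $1-R^{-1/4}$. The function $n$ is within a bounded distance of an
increasing function, so $|H|\le M/2+C$ on $B$. Hence the constraints
$x\in G_M$ and $y\in G_M$ hold automatically on $B$.

On $B$, the inner particles of $y$ thus have a density of the form in Lemma
\ref{lem:mon}, with the weight
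\[
 a_y(\xi)=e^{-\beta U_y(\xi)}\prod_{j\notin I}|\xi-y_j|^\beta
\]
between the walls, where $U_y$ is the potential of that gas. Define $a_z$ in
the same way, from the potential of $x$ and the frozen particles of $z$. In
\eqref{S}, the integral $\int H_z\cD u$ equals a constant minus
$\sum_{j\in I}\Phi_u(z_j)$. So on $B$ the inner particles of $z$ have such a
density with the weight $a_ze^{-\beta\Phi_u}$, up to a factor
$1+O(R^{-1/2})$. We replace this weight by
\[
 a=a_z\,e^{-\beta\Phi_u-\beta\Phi_c}.
\]
The counting functions of two configurations in $B$ differ by $O(M)$. By
\eqref{small}, $\sum_{j\in I}\Phi_c(z_j)$ therefore varies by
$O(ML\kappa^{-1/2})$ on $B$. The replacement changes the law by no more than
this order in total variation.

\medskip\noindent\emph{Step 3: the weights are ordered.}
Let $d$ be the function $H_z-H_y$ computed after placing the inner particles
of $z$ and $y$ at the same points near $0$. It vanishes between the innermost
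walls, and it equals $H_x-H_y$ for $|\eta|\ge r$. Each potential is the
logarithmic potential of its own measure $\nu$. Hence, between the innermost
walls, $\ln(a_z/a_y)(\xi)=\beta\int\ln|\xi-\eta|\dd d(\eta)$, and
\[
 \big(\ln(a/a_y)\big)'(\xi)=-\beta\int\frac{d(\eta)}{(\xi-\eta)^2}\dd\eta-\beta\,\cD(u+c)(\xi).
\]
We compute $\cD(u+c)$ from \eqref{vprop}, \eqref{dec} and \eqref{A1}. The
contributions of $|\eta|\ge r$ cancel, and there remains
\begin{equation}\label{force}
 \big(\ln(a/a_y)\big)'(\xi)=-\beta\int_{-r}^r\frac{d(\eta)+e(\eta)}{(\xi-\eta)^2}\dd\eta .
\end{equation}
To find the sign, complete the frozen particles of $x$ and $y$ to
configurations in the events $G_L$. For $r-5w\le|\eta|<r$, \eqref{Hz} and
\eqref{vprop} give
\begin{equation}\label{sign}
 H_z-H_y+e\ \ge\ -5L+20L\,(\chi\circ T+1-\chi)\ >\ 0,
\end{equation}
because $\chi\circ T-\chi=O(L/w)$. Near the walls $e=0$, so
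$\cN_z>\cN_y$ there. Each wall of $z$ is thus to the left of the
corresponding wall of $y$.

For $r-5w\le\eta<r$ we have
$d=\max(\cN_z,j_+-1)-\max(\cN_y,j_+-1)$, and on the opposite side
$d=\min(\cN_z,j_-)-\min(\cN_y,j_-)$. By \eqref{sign}, $d\ge0$ for
$|\eta|\le r-2w$, where $e=0$. For $r-2w\le|\eta|<r$ we have $d=H_z-H_y$.
Therefore $d+e\ge0$ on $(-r,r)$, the ratio $a/a_y$ is nonincreasing, and
Lemma \ref{lem:mon} applies.

\medskip\noindent\emph{Step 4: conclusion.}
For integers $n_0,\dots,n_m$, the event
$E=\{\cN(\eta_a)\ge n_a\hbox{ for all }a\}$ is preserved when particles
move to the left. The errors made above add up to
$O(ML\kappa^{-1/2})\le R^{-1/50}$. After averaging over the frozen layer, we
have, conditionally on the two exteriors,
\[
 \PP(z^-\in E)-R^{-1/50}\ \le\ \PP(y\in E)\ \le\ \PP(z^+\in E)+R^{-1/50}.
\]
By \eqref{same}, both $\PP(z^\pm\in E)$ equal $\PP(x\in E)$. By inclusion and
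exclusion, each value of the vector $(\cN(\eta_a))_a$ has the same
probability for $x$ and for $y$, up to $2^{m+1}R^{-1/50}$. Outside events of
probability $R^{-1/2}$, these vectors lie in a set of at most $(9L)^{m+1}$
values. The lemma follows.
\end{proof}

\subsection{The final result}

\begin{theorem}\label{th2}
Consider two local gases with the same $\beta$, the same size $R$, and the
same interior or edge profile. For any points $\eta_0<\dots<\eta_m$ in
$[-w,w]$, the laws of their counts are within $C(\ln R)^{-1/2}$ in total
variation.
\end{theorem}

\begin{proof}
For an interior profile, use Lemma \ref{lem:phase} to couple both gases with
the same uniform variable $\vartheta$. With probability at least
$1-C(\ln R)^{-1/2}$, the two exteriors are good and their phases agree modulo
$1$ up to $C/\kappa$. The law of the counts of each gas is the average of its
conditional laws given its exterior, so Lemma \ref{lem:comp} gives the
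result. Edge profiles are treated in Appendix B.
\end{proof}

\section{The limit processes}

\subsection{Existence and universality}

To a profile $(p,W)$ we associate a neutral log-gas with background charge
$p$. It consists of $N$ particles in $[-A,A]$, where $\int_{-A}^Ap=N$, with
density proportional to
\begin{equation}\label{jellium}
 \prod_{i<j}|x_i-x_j|^\beta\prod_j
 \exp\Big(-\beta\int_{-A}^A\ln|x_j-\eta|\,p(\eta)\dd\eta-\beta W(x_j)\Big).
\end{equation}

\begin{theorem}\label{th3}
Let $\beta>0$, and let $(p,W)$ be a profile \eqref{profiles}.
\begin{enumerate}
\item As $N\to\infty$, the gas \eqref{jellium} converges in law to a point
 process $\Pi_{\beta,p}$.
\item In every model which satisfies {\rm (A)} and {\rm (B)}, with profiles
 of the same type as $(p,W)$ and $q_N\to q$, the points
 $(\la_i-\la_N^*)/s_N$ converge in law to $\Pi_{\beta,p}$.
\item With probability tending to $1$ as $\xi\to+\infty$, the number of
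 points of $\Pi_{\beta,p}$ in $(0,\xi]$ is within $\ln^3\xi$ of $n(\xi)$. In
 particular, different profiles give different processes.
\end{enumerate}
\end{theorem}

\begin{proof}
In the variable $\la=x/A$, the gas \eqref{jellium} is a model on
$\Lambda=[-1,1]$. It satisfies (A) and (B) for small $\delta$, with
$N\dd\nu_N=p(\xi)\dd\xi$ and $\frac N2\Veff=W$.

Let $N\le N'\le N^2$ and $R=N^\gamma$. Lemma \ref{lem:loc} applies to both
$N$ and $N'$. By Theorem \ref{th2}, the laws of the two vectors of counts are
within $C(\ln N)^{-1/2}$. These bounds are summable along
$N,N^2,N^4,\dots$. So the laws of the counts converge in total variation,
with an error at most
\begin{equation}\label{rate}
 C(\ln N)^{-1/2},
\end{equation}
uniformly for $|\eta_a|\le N^{\gamma/2}$ and for bounded coefficients of $q$.

It follows that the point processes are tight. Any two limit points have the
same laws of counts whenever the $\eta_a$ avoid their fixed atoms, of which
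there are at most countably many. The limit points therefore coincide, which
proves 1.

For fixed $N$, the law \eqref{jellium} depends continuously on $q$ in total
variation. By the uniformity of \eqref{rate}, so do the limit laws of the
counts. Lemma \ref{lem:loc} and Theorem \ref{th2} show that the counts of a
model as in 2 are within $C(\ln N)^{-1/2}$ of those of \eqref{jellium} with
the polynomial $q_N$. This proves 2.

For 3, choose $N$ with $N^{\gamma/2}$ close to $2\xi$, and combine
\eqref{rate} with Lemma \ref{lem:rig}. If $0$ or $\xi$ is a fixed atom, use
slightly smaller and slightly larger intervals.
\end{proof}

\subsection{Fixed potentials}

\begin{proof}[Proof of Theorem \ref{th1}]
If $\Lambda$ is large enough, the probability that some eigenvalue lies
outside $\Lambda$ tends to zero \cite{Jo,BG}. So we may work on $\Lambda$.
The equilibrium measure has a bounded density and satisfies (A). Take
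$\la_N^*=\la^*$ and $s_N=(cN)^{-1/(\alpha+1)}$.

Near an interior point, $\Veff=0$ and
$\rho=c(\la-\la^*)^{2k}(1+O(\la-\la^*))$. Near a left endpoint there is an
analytic function $f=c(\la-\la^*)^{2k}(1+O(\la-\la^*))$ such that
\cite{DKM,KM}
\[
 \rho=f\sqrt{\la-\la^*}\ \hbox{ for }\la>\la^*,\qquad
 \Veff'=-2\pi f\sqrt{\la^*-\la}\ \hbox{ for }\la<\la^* .
\]
In both cases (B) holds with $q=\xi^{2k}$ and a small $\delta$, and Theorem
\ref{th3} applies.
\end{proof}

At an interior point much less regularity is needed.

\begin{theorem}\label{th4}
Let $\beta>0$, and let $V$ be H\"older continuous on the compact interval
$\Lambda$. Suppose that, near an interior point $\la^*$ of $\Lambda$, the
equilibrium measure has a density
\[
 \rho(\la)=c\,(\la-\la^*)^{2k}\big(1+O(|\la-\la^*|^{\epsilon})\big),
\]
with $c,\epsilon>0$ and an integer $k\ge0$. Then the points
$(cN)^{1/(2k+1)}(\la_i-\la^*)$ converge in law to $\Pi_{\beta,\xi^{2k}}$.
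\end{theorem}

\begin{proof}
Take for $\nu_N$ the equilibrium measure $\nu$. Then $\Veff\ge0$ on
$\Lambda$, with equality on the support \cite{ST}, and (B) holds as before.
It remains to bound $\nu(J)$.

The function $\int\ln|z-\mu|\dd\nu(\mu)$ is at most the harmonic extension of
$(V-\Gamma)/2$ from $\Lambda$ to the sphere, plus the Green function of the
complement of $\Lambda$ with pole at infinity. This majorant is H\"older
continuous near $\Lambda$, and equality holds on the support. Jensen's
formula, on a circle of radius $2|J|$ centered at a point of the support in
$J$, gives $\nu(J)\le C|J|^\delta$.
\end{proof}

Applying Theorem \ref{th1} to the Gaussian model identifies $\Pi_{\beta,1}$
and $\Pi_{\beta,\sqrt\xi}$ with the ${\rm Sine}_\beta$ and
${\rm Airy}_\beta$ processes of \cite{VV,RRV}, up to scale and orientation.
For $k=0$, Theorem \ref{th4} is thus bulk universality at a fixed energy for
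H\"older potentials, with no assumption on the rest of the support.

\subsection{The double scaling limit}

Let $V$ and $V_1$ be real analytic near $\Lambda$. We assume that $V$ has
only the generic merging singularity. This means that the support lies in the
interior of $\Lambda$, that $\rho$ vanishes like a square root at its
endpoints, that the interior zeros of $\rho$ are double, and that $\Veff>0$
off the support. Let $\rho\sim c(\la-\la^*)^2$ at one of the interior zeros.

Let $\sigma$ be the linear response of the density to $V_1$. It is the
density on the support, of total mass zero, for which
$V_1-2\int\ln|\la-\mu|\,\sigma(\mu)\dd\mu$ takes one constant value on all
the cuts. It is obtained by solving the Dirichlet problem with data $V_1$ in
the complement of the support.

\begin{theorem}\label{th5}
Under these assumptions, for every $\beta>0$ and the potential
$V_N=V+N^{-2/3}V_1$ on $\Lambda$, the points $(cN)^{1/3}(\la_i-\la^*)$
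converge in law to $\Pi_{\beta,\,\xi^2+t}$, where $t=c^{-1/3}\sigma(\la^*)$.
\end{theorem}

\begin{proof}
Take $\dd\nu_N=(\rho+N^{-2/3}\sigma)\dd\la$. Let $D$ denote the distance to
the endpoints. The density $\sigma$ is analytic inside the cuts and is
$O(D^{-1/2})$. So $\nu_N$ can be negative only within $O(N^{-2/3})$ of an
endpoint or within $O(N^{-1/3})$ of an interior zero, and its negative part
has mass $O(1/N)$. The new effective potential vanishes on the support.
Elsewhere it is at least $D^{3/2}/C-CN^{-2/3}D^{1/2}\ge-C'/N$. This proves
(A).

In the variable $\xi$, the density of $N\nu_N$ is
$\xi^2+t+O(N^{-1/3}(1+|\xi|^3))$. This proves (B).
\end{proof}

For $\beta=2$, comparison with \cite{BI,CK} shows that $\Pi_{2,\,\xi^2+t}$ is
the determinantal process with the Painlev\'e II kernel, up to the
normalization of $\xi$ and $t$.

\section{Conclusions}

For every $\beta>0$ and every real analytic confining potential, the
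eigenvalues have a universal local limit at each point of the support. At the
merging of two cuts the limits form the family $\Pi_{\beta,p}$, where the
polynomial $p$ is the rescaled mean field density.

The discreteness of the number of eigenvalues, which destroys long range
universality, is also the only obstacle met in the proof. At an interior
point the rest of the spectrum acts through one phase (Lemma \ref{lem:comp}).
Logarithmic fluctuations make this phase uniform (Lemma \ref{lem:phase}),
even when a microscopic gap is open.

Three questions are not settled here. We have no formula for the correlation
functions of the critical processes when $\beta\ne2$. We have not identified
these processes with spectra of random operators, as proposed for critical
edges in \cite{KRV}. Finally, our hypotheses do not describe the neighborhood
of a point outside the support where a new cut is born.

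\appendix

\section{A few properties of the operator $\cD$}

The operator $\cD$ is $\pi(-\partial^2)^{1/2}$. Equivalently, $\cD u$ is the
derivative of ${\rm p.v.}\int u(\eta)\dd\eta/(\xi-\eta)$. If $u$ vanishes
near $\xi$, then
\begin{equation}\label{A1}
 \cD u(\xi)=-\int\frac{u(\eta)}{(\xi-\eta)^2}\dd\eta .
\end{equation}
Suppose that $|u^{(m)}|\le aw^{-m}$ for $0\le m\le3$. Splitting the integral
at $|\xi-\eta|=w$, and using \eqref{A1} for the last bound, we get
\begin{equation}\label{A2}
 |\cD u|\le\frac{Ca}w,\qquad|(\cD u)'|\le\frac{Ca}{w^2},\qquad
 \int|\cD u|\le Ca\ \hbox{ if }\ {\rm supp}\,u\subset[-2w,2w].
\end{equation}
The integral $\int u\cD u$ is $\pi$ times the smallest Dirichlet integral of
an extension of $u$ to the upper half-plane. For even $u$ the radial
extension gives
\begin{equation}\label{A3}
 0\le\int u\,\cD u\le\pi^2\int_0^\infty\xi\,u'(\xi)^2\dd\xi .
\end{equation}

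Let $v$ be a bounded function outside an interval $(s,s')$, and extend it
inside by
\begin{equation}\label{A4}
 v(\xi)=\frac1\pi\int_{\eta\notin[s,s']}
 \sqrt{\frac{(\xi-s)(s'-\xi)}{(\eta-s)(\eta-s')}}\ \frac{v(\eta)}{|\xi-\eta|}\dd\eta .
\end{equation}
By a classical result of M.~Riesz \cite{La}, the kernel has total mass $1$
and $\cD v=0$ on $(s,s')$. Differentiating the kernel shows that
$|v^{(m)}(\xi)|\le C_m\sup|v|\,{\rm dist}(\xi,\{s,s'\})^{-m}$.

Finally, extend by zero the two functions
\begin{equation}\label{A5}
 \frac1{\sqrt{(\xi-s)(s'-\xi)}}\qquad\hbox{and}\qquad\sqrt{\frac{\xi-s}{s'-\xi}} .
\end{equation}
Their Hilbert transforms are constant on $(s,s')$, so $\cD$ annihilates both
of them there.

\section{Endpoints of the support}

We prove Theorem \ref{th2} for an edge profile. The empty interval $[-R,-w]$
now fixes the labelling, so there is no phase and Lemma \ref{lem:phase} is
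not needed. Lemma \ref{lem:tr} holds, with the same proof, for admissible
functions supported in $[w,R/2]$, where $W=0$.

The exterior now consists of the particles outside $(-w,r)$, and good
exteriors are defined as before. Take any two good exteriors. Relabel both
gases so that the first particle to the right of $-w$ has label $1$. Then
$H_x=H_y=0$ on $[-R,-w]$, and $|H_x|,|H_y|\le2L$ on the events $G_L$. We
follow the four steps of section \ref{sec:comp}.

\medskip\noindent\emph{Step 1.}
Let $v=H_y-H_x$ outside $(-w,r)$ and $v=0$ on $(-w,0]$. Extend $v$ to $(0,r)$
by \eqref{A4}. In \eqref{vpm} take
\[
 b(\xi)={\bf 1}_{0<\xi<r}\sqrt{\frac{w\,\xi}{r(r-\xi)}} .
\]
Then $\cD v^\pm=0$ on $(0,r)$, and $\pm v^\pm\ge20L$ on $[r-6w,r)$. Since the
data vanish on $[-R,0]$, formula \eqref{A4} gives
\begin{equation}\label{B1}
 |(v^\pm)^{(m)}(\xi)|\le CL\,(\xi/r)^{1/2}\,\xi^{-m},\qquad0<\xi\le r/2,\quad0\le m\le3 .
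\end{equation}
Define $u^\pm$, $c^\pm$ and $e^\pm$ as before, on $(0,r)$ only. The functions
$u^\pm$ are admissible.

\medskip\noindent\emph{Step 2.}
Take $I=\{1,\dots,j_+-1\}$. For both gases the left wall is replaced by the
fixed point $-w$. The function $c$ is no longer smooth at $0$, so we replace
$\Phi_c$ by a primitive of
\[
 f=-\cD(v^+-c)\qquad\hbox{on }(-w,r-3w).
\]
For $\xi>3w$ we have $f=\cD c$, and \eqref{A1} and \eqref{B1} give
$|f|\le CL\kappa^{-1/2}w/\xi^2$.

For $|\xi|\le3w$ we estimate $f$ directly. The function $v^+-c$ vanishes on
$[-R,w]$ and obeys \eqref{B1} on $[w,r/2]$. The region $|\eta|>r/2$
contributes $O(L/r)$. Hence $|f|\le CL\kappa^{-1/2}/w$. Altogether
$\int|f|\le CL\kappa^{-1/2}$, which takes the place of \eqref{small}.

\medskip\noindent\emph{Steps 3 and 4.}
The term $W$ is the same in both potentials and cancels in the ratio of the
weights. By the definition of $f$,
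\[
 \cD u+f=-\cD\big(e+(H_y-H_x){\bf 1}_{\eta\notin(-w,r)}\big).
\]
So \eqref{force} holds with the integral taken over $(0,r)$. The sign
argument at the right wall and Step 4 are unchanged.

\medskip

The conditional laws of the counts are therefore within $R^{-1/60}$ for all
pairs of good exteriors. Averaging over the exteriors proves Theorem
\ref{th2} for edge profiles.

\end{document}
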